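\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper, total={6.5in, 10in}]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\sr}{\mathbf{sr}}
\newcommand{\sd}{\mathbf{sd}}
\newcommand{\wn}{\widetilde{N}}
\newcommand{\wm}{\widetilde{M}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mD}{\mathbf{D}}
\newcommand{\mF}{\mathbf{F}}
\newcommand{\mH}{\mathbf{H}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\mS}{\mathbf{S}}
\newcommand{\mU}{\mathbf{U}}
\newcommand{\mV}{\mathbf{V}}
\newcommand{\mW}{\mathbf{W}}
\newcommand{\mX}{\mathbf{X}}
\newcommand{\mY}{\mathbf{Y}}
\newcommand{\mZ}{\mathbf{Z}}
\newcommand{\mDelta}{\mathbf{\Delta}}
\newcommand{\mSigma}{\mathbf{\Sigma}}
\newcommand{\vb}{\mathbf{b}}
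\newcommand{\vg}{\mathbf{g}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Localized sketching via two Gaussian test vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Srinivasa, Davenport and Romberg on approximate matrix multiplication with block diagonal Gaussian sketches. Their block sizes are proportional to the smaller of an entrywise and a spectral coherence. We show that the entrywise term makes the theorem false as printed. With the spectral coherence, we give a self-contained proof of about one page, and improve the sample complexity factor from $k\log(2/\delta)/\epsilon^2$ to $(k+\log(1/\delta))/\epsilon^2$. The proof multiplies the error matrix on each side by a Gaussian vector and exchanges two expectations. It uses no chaining, no nets and no subspace embeddings, and it also yields the guarantee for ridge regression. Separately, we find the sample complexity that the printed coherence requires at fixed accuracy.
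\end{abstract}

\section{Introduction}

A sketch replaces a tall data matrix by a few random combinations of its rows. We study two uses of this idea. In approximate matrix multiplication, we are given $\mW\in\R^{\wn\times m}$ and $\mY\in\R^{\wn\times p}$, and want a matrix $\mS\in\R^{\wm\times\wn}$ with few rows for which $(\mS\mW)^T(\mS\mY)$ is close to $\mW^T\mY$ in the spectral norm $\norm{\cdot}$. In ridge regression, we are given $\mA\in\R^{\wn\times d}$, $\vb\in\R^{\wn}$ and $\lambda>0$, and compare the minimizers $\vx_*$ and $\hat\vx$ of
\begin{equation}
\label{eq:ridge}
f(\vx)=\norm{\mA\vx-\vb}^2+\lambda\norm{\vx}^2
\qquad\text{and}\qquad
f_{\mS}(\vx)=\norm{\mS(\mA\vx-\vb)}^2+\lambda\norm{\vx}^2,
\end{equation}
respectively. The aim is $f(\hat\vx)\le(1+\epsilon)f(\vx_*)$.

Suppose now that the $\wn=JN$ rows are held at $J$ sites, each of which compresses its own $N$ rows. Srinivasa, Davenport and Romberg \cite{SDR} model this by the sketch
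\begin{equation}
\label{eq:model}
\mS_D=\diag(\mS_1,\dots,\mS_J),\qquad \mS_j\in\R^{M_j\times N},\qquad \wm=\sum_jM_j,
\end{equation}
where all entries are independent and those of $\mS_j$ have distribution $\mathcal N(0,1/M_j)$. Their main theorem asserts that $\mS_D$ has the stable rank guarantee of a dense Gaussian sketch when $M_j$ is proportional to a coherence of the $j$th block.

That statement needs a correction. The coherence in \cite{SDR} is the minimum of two terms, and Section~\ref{sec:examples} shows that one of them can assign too few rows. One must therefore either drop that term or enlarge the proportionality factor, and we prove both versions. The first (Theorem~\ref{thm:amm}) keeps the conclusion of \cite{SDR}, with a smaller factor, and its short proof is the purpose of this paper. The second (Theorem~\ref{thm:printed}) keeps the coherence exactly as printed.

The proof rests on one observation. Let $\mDelta$ be the error of the sketched product and let $\vg,\vh$ be independent standard Gaussian vectors. The $L^{2n}$ norm of the scalar $\vg^T\mDelta\vh$ over $\vg,\vh$ is at least $(n/\e)\norm{\mDelta}$. But for fixed $\vg,\vh$, this scalar is just the error in one sketched inner product, that of $\mW\vg$ and $\mY\vh$. The stable ranks enter through the lengths of these two vectors.

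\subsection{Related work}

The argument in \cite{SDR} has four stages. It applies the bound on suprema of chaos processes from \cite{KMR}, imports an entropy estimate from \cite{EYRW}, converts the resulting tail bound into moments, and invokes the reduction of Cohen, Nelson and Woodruff \cite{CNW} from stable rank to subspace embeddings. None of these is used here.

Concentration of $\norm{\mS_D\vx}$ for one vector $\vx$ goes back to Park, Yap, Rozell and Wakin \cite{PYRW}. Dwaraknath, Kim and Pilanci \cite{DKP} combine a one-vector bound with a net to obtain subspace embeddings for related sparse block sketches. They already use the spectral coherence alone, and their bound is additive in the rank and $\log(1/\delta)$. The most elementary route to Theorem~\ref{thm:amm} that we can assemble from existing work follows this pattern: prove a scalar bound, extend it over a net to moments of the embedding error, and then sort and group singular vectors as in \cite{CNW}. We keep the scalar bound, and replace everything after it by the two displays \eqref{eq:probe} and \eqref{eq:swap}.

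Closest in spirit is the PAC-Bayesian method of Catoni and coauthors, in the form used by Zhivotovskiy \cite{Z} and by Lerasle and Roche \cite{LR}. It also reaches effective rank bounds by smoothing a bilinear form with two independent Gaussian vectors. It needs the variational formula for entropy, truncated Gaussian posteriors and a computation of their divergence from the prior. Working with one even moment removes all three.

The ingredients of our proof are classical. Random test vectors are a standard way to estimate a matrix norm \cite{Dixon,HMT}, and Barvinok \cite{Barvinok} bounds maxima of polynomials by their $L^{2n}$ norms. Kane and Nelson \cite{KN} pass from one-vector moments to matrix products by polarization, with the error in the Frobenius norm. The moment recursion in Lemma~\ref{lm:chi} is a familiar use of Stein's identity; compare \cite{Chatterjee}. The reduction of ridge regression to two matrix products is that of Avron, Clarkson and Woodruff \cite{ACW}.

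\section{Main results}
\label{sec:main}

Throughout, $k\ge1$, $0<\epsilon\le1$ and $0<\delta<1$. The matrices $\mW$, $\mY$ and $\mA$ are nonzero. The $M_j$ are positive integers; a block in which all the data vanish can be discarded.

\subsection{Effective dimensions and coherence}

\textbf{Stable rank:} We write $\sr(\mW)=\norm{\mW}_F^2/\norm{\mW}^2$.

\noindent\textbf{Statistical dimension:} If $\mA$ has singular values $\sigma_i$, we write $\sd_\lambda=\sum_i\sigma_i^2/(\sigma_i^2+\lambda)$.

\noindent\textbf{Coherence:} Let the columns of $\mU\in\R^{\wn\times R}$ be an orthonormal basis for the range of the data, which is $[\mW\ \mY]$ or $[\mA\ \vb]$. Let $\mU_j\in\R^{N\times R}$ be its $j$th block of rows. The \emph{spectral coherence} $\norm{\mU_j}^2$ is the largest fraction of its energy that a vector in $\range(\mU)$ can place in block $j$. It does not depend on the basis. The coherence in \cite{SDR} is
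\[
\Gamma(\mU_j)=\min\left(N\norm{\mU_j}_\infty^2,\ \norm{\mU_j}^2\right),
\]
where $\norm{\cdot}_\infty$ is the largest absolute value of an entry.

\noindent\textbf{Block sizes:} For a parameter $M_0>0$, we require
\begin{equation}
\label{eq:rule}
M_j\ge M_0\norm{\mU_j}^2\qquad\text{for all }j.
\end{equation}
The rule printed in \cite{SDR} is $M_j=M_0\Gamma(\mU_j)$.

\subsection{Sample complexity bounds}

\subsubsection*{Matrix multiplication}

The guarantee sought in \cite{SDR}, in the form introduced in \cite{CNW}, is
\begin{equation}
\label{eq:amm}
\Prob\left(\norm{(\mS_D\mW)^T(\mS_D\mY)-\mW^T\mY}>\epsilon\norm{\mW}\norm{\mY}\sqrt{1+\frac{\sr(\mW)}{k}}\sqrt{1+\frac{\sr(\mY)}{k}}\right)<\delta.
\end{equation}

\begin{theorem}
\label{thm:amm}
Let $\mU$ be an orthonormal basis for the range of $[\mW\ \mY]$. The sketch \eqref{eq:model} satisfies \eqref{eq:amm} whenever \eqref{eq:rule} holds with
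\[
M_0\ge\frac{256\,(k+\log(1/\delta))}{\epsilon^2}.
\]
\end{theorem}

Since $k+\log(1/\delta)\le k\log(2/\delta)/\log2$, this covers the value $M_0=\Omega(k\log(2/\delta)/\epsilon^2)$ of \cite[Theorem 1]{SDR}. Rounding up in \eqref{eq:rule} gives $\wm\le J+M_0\sum_j\norm{\mU_j}^2$. Suppose the data are incoherent, in the sense that $\norm{\mU_j}^2=O(1/J)$, and take $k=\max(\sr(\mW),\sr(\mY))$. Then $J+O((k+\log(1/\delta))/\epsilon^2)$ rows give error at most $2\epsilon\norm{\mW}\norm{\mY}$. Apart from the rounding, this is the bound for dense sketches.

\subsubsection*{Ridge regression}

\begin{theorem}
\label{thm:ridge}
Let $\mU$ be an orthonormal basis for the range of $[\mA\ \vb]$, and take $\mS=\mS_D$ in \eqref{eq:ridge}. If \eqref{eq:rule} holds with $M_0\ge1100\,\sd_\lambda/(\epsilon\delta)$, then $f(\hat\vx)\le(1+\epsilon)f(\vx_*)$ with probability at least $1-\delta$.
\end{theorem}

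For constant $\delta$, this is the value $M_0=\Omega(\sd_\lambda/\epsilon)$ of \cite[Theorem 2]{SDR}.

\subsubsection*{Keeping the entrywise term}

The printed rule implies \eqref{eq:rule} with $M_0/\kappa$ in place of $M_0$, where $\kappa=\max_j\norm{\mU_j}^2/\Gamma(\mU_j)$. So Theorems~\ref{thm:amm} and~\ref{thm:ridge} give both theorems of \cite{SDR} as printed whenever $\kappa=O(1)$. For general data, the printed rule forces $M_0$ to grow with the rank.

\begin{theorem}
\label{thm:printed}
Let $\mU\in\R^{\wn\times R}$ be an orthonormal basis for the range of $[\mW\ \mY]$. If $M_j\ge M_0\Gamma(\mU_j)$ for all $j$ and $M_0\ge64R\log(4k/\delta)/\epsilon^2$, then \eqref{eq:amm} holds.
\end{theorem}

The next section shows that the order $R\log(k/\delta)$ cannot be improved for $\epsilon=1/6$ and $k\le R$. Theorem~\ref{thm:printed} is proved in the appendix and is not used elsewhere.

\section{Counterexamples to the printed statements}
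\label{sec:examples}

Let $J$ be a power of two and let $N$ be arbitrary. Let $\mV\in\R^{\wn\times J}$ have $j$th column equal to $1/\sqrt N$ on block $j$ and zero elsewhere. Put $\mU=\mV\mH$, where $\mH$ is an orthogonal Hadamard matrix. Then $\mU$ is an orthonormal basis for $\range(\mV)$ with all entries $\pm\wn^{-1/2}$, and
\[
R=J,\qquad \Gamma(\mU_j)=1/J,\qquad \norm{\mU_j}^2=1.
\]
For a positive integer $M$, the printed rule with $M_0=MJ$ gives $M_j=M$. In that case
\[
(\mS_D\mV)^T(\mS_D\mV)=\diag(q_1,\dots,q_J),
\]
where the $q_j$ are independent and each is an average of $M$ independent squared standard normals. A standard normal $\xi$ has $\Prob(\xi^2<1/2)>1/2$, so $\Prob(q_j<1/2)\ge2^{-M}$.

\medskip\noindent\textbf{Matrix multiplication:} For an integer $1\le k\le J$, obtain $\mW=\mY$ from $\mV$ by multiplying all but the first $k$ columns by $J^{-1/2}$. Then $\norm{\mW}=1$ and $\sr(\mW)\le2k$. With $\epsilon=1/6$, the threshold in \eqref{eq:amm} is at most $1/2$, while the error is at least $\max_{j\le k}|q_j-1|$. The failure probability is therefore at least
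\[
1-(1-2^{-M})^k\ge1-\exp(-k2^{-M}).
\]
If $\delta\le1/2$ and $M\le\log_2(k/(2\delta))$, this is at least $1-\e^{-2\delta}\ge\delta$, so \eqref{eq:amm} fails with $M_0=MR$. This is the lower bound announced above. In particular, for $k=1$, $\epsilon=1/6$ and $\delta=1/4$, it fails with $M_0=J$, which is arbitrarily large. Hence no constant makes \cite[Theorem 1]{SDR} true as printed.

Taking $\mU$ to be a basis of singular vectors does not help. If $\mW=\mY=\mU$ and $k=J$, the error is $\max_{j\le J}|q_j-1|$. For any fixed ratio $M=M_0/k$, this exceeds $1/2$ with probability tending to one as $J\to\infty$. This also contradicts \cite[Lemma 1]{SDR}.

\medskip\noindent\textbf{Ridge regression:} Take $M=1$ and $\lambda=1$. Let $\mA$ be the matrix $\mW$ of the first example with $k=1$, and let $\vb$ be its first column. Then $\sd_\lambda\le3/2$. The vectors $\vx_*$ and $\hat\vx$ have first coordinates $1/2$ and $q_1/(1+q_1)$, and their other coordinates vanish. Thus
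\[
\frac{f(\hat\vx)}{f(\vx_*)}=1+\left(\frac{q_1-1}{q_1+1}\right)^2.
\]
The probability that this is at most $1+\epsilon$ does not depend on $M_0=J$, and tends to zero with $\epsilon$. So \cite[Theorem 2]{SDR} also needs the correction.

\medskip
These examples point to two steps in the appendix of \cite{SDR}. One asserts that $\Gamma$ cannot increase on passing to a subspace, whereas the first column of $\mV$ has coherence $1$ in the first block. The other omits the logarithmic factors of the entropy estimate when stating the tail bound.

\section{Proofs}
\label{sec:proof}

We first treat one inner product, then deduce Theorem~\ref{thm:amm}, and finally Theorem~\ref{thm:ridge}. We assume \eqref{eq:rule}, let $n$ be a positive integer, and write
\[
\mD=\mS_D^T\mS_D-\mI,\qquad \mDelta=\mW^T\mD\mY,\qquad \norm{X}_{L^n}=(\E|X|^n)^{1/n}.
\]

\subsection{Moment bound for one inner product}

The following lemma will be applied both to the sketch and to the test vectors.

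\begin{lemma}
\label{lm:chi}
Let $Q=\sum_ia_i\xi_i^2$ be a finite sum, where the $\xi_i$ are independent standard normals and $0\le a_i\le a$. Put $\mu=\sum_ia_i$. Then
\[
\norm{Q}_{L^n}\le\mu+(n-1)a
\qquad\text{and}\qquad
\norm{Q-\mu}_{L^{2n}}^2\le4na\norm{Q}_{L^n}.
\]
\end{lemma}

\begin{proof}
Let $\phi$ be a polynomial that is nondecreasing on $[0,\infty)$. Gaussian integration by parts in $\xi_i$ gives $\E[(\xi_i^2-1)\phi(Q)]=2a_i\E[\xi_i^2\phi'(Q)]$. Multiplying by $a_i$ and summing,
\[
\E[(Q-\mu)\phi(Q)]\le2a\E[Q\phi'(Q)].
\]
For $\phi(t)=t^l$ this reads $\E Q^{l+1}\le(\mu+2la)\E Q^l$. Hence $\E Q^n\le\prod_{l=0}^{n-1}(\mu+2la)\le(\mu+(n-1)a)^n$ by the AM--GM inequality. For $\phi(t)=(t-\mu)^{2n-1}$, it gives, with H\"older's inequality,
\[
\norm{Q-\mu}_{L^{2n}}^{2n}\le4na\E\left[Q(Q-\mu)^{2n-2}\right]\le4na\norm{Q}_{L^n}\norm{Q-\mu}_{L^{2n}}^{2n-2}.\qedhere
\]
\end{proof}

Let $\vx\in\range(\mU)$ be a unit vector with blocks $\vx_j$, so that $\norm{\vx_j}\le\norm{\mU_j}$. The coordinates of $\mS_D\vx$ are independent centered Gaussians, and the $M_j$ coordinates from block $j$ have variance $\norm{\vx_j}^2/M_j$. These variances sum to $1$, and each is at most $1/M_0$ by \eqref{eq:rule}. Lemma~\ref{lm:chi} with $Q=\norm{\mS_D\vx}^2$ gives
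\[
\norm{\vx^T\mD\vx}_{L^{2n}}\le\eta_n,\qquad\text{where}\quad \eta_n^2=\frac{4n}{M_0}\left(1+\frac{n-1}{M_0}\right).
\]
For unit vectors $\vx,\vy$ we have $4\vx^T\mD\vy=(\vx+\vy)^T\mD(\vx+\vy)-(\vx-\vy)^T\mD(\vx-\vy)$ and $\norm{\vx+\vy}^2+\norm{\vx-\vy}^2=4$. By the triangle inequality and homogeneity,
\begin{equation}
\label{eq:pair}
\norm{\vx^T\mD\vy}_{L^{2n}}\le\eta_n\norm{\vx}\norm{\vy}\qquad\text{for all }\vx,\vy\in\range(\mU).
\end{equation}

\subsection{Moment bound for the matrix product}

\begin{proof}[Proof of Theorem~\ref{thm:amm}]
Let $\vg\in\R^m$ and $\vh\in\R^p$ be standard Gaussian vectors, independent of each other and of $\mS_D$. The $2n$th moment of a standard normal is $c_n=1\cdot3\cdots(2n-1)\ge n!\ge(n/\e)^n$.

Fix $\mS_D$, and let $\vv$ be a unit top right singular vector of $\mDelta$. Since $\norm{\mDelta\vh}\ge\norm{\mDelta}\,|\vv^T\vh|$,
\begin{equation}
\label{eq:probe}
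\E_{\vg,\vh}(\vg^T\mDelta\vh)^{2n}=c_n\E_{\vh}\norm{\mDelta\vh}^{2n}\ge c_n^2\norm{\mDelta}^{2n}\ge(n/\e)^{2n}\norm{\mDelta}^{2n}.
\end{equation}
Now average over $\mS_D$ and exchange the expectations. The vectors $\mW\vg$ and $\mY\vh$ lie in $\range(\mU)$, so \eqref{eq:pair} gives
\begin{equation}
\label{eq:swap}
(n/\e)^{2n}\E\norm{\mDelta}^{2n}\le\E_{\vg,\vh}\E_{\mS_D}\left((\mW\vg)^T\mD(\mY\vh)\right)^{2n}\le\eta_n^{2n}\,\E\norm{\mW\vg}^{2n}\,\E\norm{\mY\vh}^{2n}.
\end{equation}
By rotation invariance, Lemma~\ref{lm:chi} applies to $Q=\norm{\mW\vg}^2$, with the squared singular values of $\mW$ as weights. Thus $\E\norm{\mW\vg}^{2n}\le(\norm{\mW}_F^2+n\norm{\mW}^2)^n$, and likewise for $\mY$. Taking $2n$th roots,
\begin{equation}
\label{eq:moment}
\left(\E\norm{\mW^T\mD\mY}^{2n}\right)^{1/(2n)}\le\e\,\eta_n\sqrt{\norm{\mW}^2+\frac{\norm{\mW}_F^2}{n}}\sqrt{\norm{\mY}^2+\frac{\norm{\mY}_F^2}{n}}.
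\end{equation}

Choose $n=\lceil k+\log(1/\delta)\rceil\le2(k+\log(1/\delta))$. Then $n/M_0\le\epsilon^2/128$, so $\e^2\eta_n^2\le\frac{\e^2}{32}\cdot\frac{129}{128}\,\epsilon^2<\epsilon^2/4$. As $n\ge k$, the right side of \eqref{eq:moment} is at most half the threshold in \eqref{eq:amm}. By Markov's inequality, the threshold is exceeded with probability at most $2^{-2n}<\delta$.
\end{proof}

Note that \eqref{eq:moment} was derived for every $n\ge1$, every $M_0>0$, and any two matrices with columns in $\range(\mU)$.

\subsection{Ridge regression guarantee}

\begin{proof}[Proof of Theorem~\ref{thm:ridge}]
Put $s=\sd_\lambda$ and $\rho=s/M_0\le\epsilon\delta/1100$, and define
\[
\mP=\mA^T\mA+\lambda\mI,\qquad \mB=\mA\mP^{-1/2},\qquad \vr=\vb-\mA\vx_*,\qquad \vz=\mP^{1/2}(\hat\vx-\vx_*).
\]
Then $\norm{\mB}_F^2=s$, $\norm{\mB}^2\le\min(1,s)$ and $f(\hat\vx)-f(\vx_*)=\norm{\vz}^2$. The normal equations of the two problems are $\mP\vx_*=\mA^T\vb$ and $(\mP+\mA^T\mD\mA)\hat\vx=\mA^T\vb+\mA^T\mD\vb$. They imply $(\mP+\mA^T\mD\mA)(\hat\vx-\vx_*)=\mA^T\mD\vr$, that is,
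\[
(\mI+\mB^T\mD\mB)\vz=\mB^T\mD\vr.
\]
It is therefore enough to have $\norm{\mB^T\mD\mB}\le1/2$ and $\norm{\mB^T\mD\vr}^2\le\epsilon f(\vx_*)/4$.

For the first condition, apply \eqref{eq:moment} with $\mW=\mY=\mB$ and $n=\lceil s\rceil$. Since $\min(1,s)\le2s/n$, and the $L^2$ norm is at most the $L^{2n}$ norm,
\[
\E\norm{\mB^T\mD\mB}^2\le\e^2\eta_n^2(3s/n)^2\le36\e^2\rho(1+\rho).
\]
For the second, apply \eqref{eq:pair} with $n=1$ to $\vr$ and each column of $\mB$. Summing the squares,
\[
\E\norm{\mB^T\mD\vr}^2\le\frac{4}{M_0}\norm{\mB}_F^2\norm{\vr}^2\le4\rho f(\vx_*).
\]
By Markov's inequality, the probability that either condition fails is at most $144\e^2\rho(1+\rho)+16\rho/\epsilon\le1100\rho/\epsilon\le\delta$.
\end{proof}

\section{Conclusion}

The block structure enters the analysis only once: under \eqref{eq:rule}, no coordinate of the sketch of a unit vector in the range of the data has variance above $1/M_0$. Two Gaussian test vectors turn the resulting scalar estimate into a spectral norm bound in terms of stable rank, and this step applies to any random matrix $\mD$ that satisfies \eqref{eq:pair}. The entrywise coherence does not give this control of the variances, and using it makes $M_0$ grow with the rank in the worst case.

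\appendix

\section{Proof of Theorem~\ref{thm:printed}}

This is a standard matrix Laplace transform argument, with the identity subtracted as in \cite{Minsker} to avoid a dimension factor. We use one outside result, a consequence of Lieb's concavity theorem \cite[Corollary 3.3]{Tropp}: for a fixed symmetric matrix $\mH$ and a random symmetric matrix $\mX$ with $\E\e^{\mX}$ finite,
\begin{equation}
\label{eq:lieb}
\E\tr\exp(\mH+\mX)\le\tr\exp\left(\mH+\log\E\e^{\mX}\right).
\end{equation}

Rescale so that $\norm{\mW}^2+\norm{\mW}_F^2/k=\norm{\mY}^2+\norm{\mY}_F^2/k=1/2$. Put $\mZ=[\mW\ \mY]$, $\mSigma=\mZ^T\mZ$ and $\mF=\mZ^T\mD\mZ$. Then $\norm{\mSigma}\le1$ and $\tr\mSigma\le k$. Since $\mDelta$ is a submatrix of $\mF$, it suffices to show $\Prob(\norm{\mF}>\epsilon/2)<\delta$.

Let $\tau=R/M_0$. Both terms in $\Gamma(\mU_j)$ are at least $\norm{\mU_j}_F^2/R$, and the $j$th block of $\mZ$ is $\mZ_j=\mU_j\mU^T\mZ$. Hence
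\[
\norm{\mZ_j}_F^2\le\norm{\mU_j}_F^2\le R\,\Gamma(\mU_j)\le\tau M_j.
\]
The rows $\vz_i^T$ of $\mS_D\mZ$ are thus independent centered Gaussian vectors whose covariances $\mSigma_i$ satisfy $\tr\mSigma_i\le\tau$ and $\sum_i\mSigma_i=\mSigma$. Moreover, $\mF=\sum_i\vz_i\vz_i^T-\mSigma$.

For an integer $l\ge2$, the triangle inequality over coordinates gives $\big\|\norm{\vz_i}^2\big\|_{L^l}\le c_l^{1/l}\tau$, where $c_l=1\cdot3\cdots(2l-1)\le2^{l-1}l!$. By H\"older's inequality, for every $\vv$,
\[
\vv^T\E\left[(\vz_i\vz_i^T)^l\right]\vv=\E\left[\norm{\vz_i}^{2l-2}(\vv^T\vz_i)^2\right]\le c_l\,\tau^{l-1}\,\vv^T\mSigma_i\vv.
\]
Summing the exponential series, we obtain for $|\theta|\le1/(4\tau)$
\[
\E\e^{\theta\vz_i\vz_i^T}\preceq\mI+\theta\mSigma_i+\sum_{l\ge2}|\theta|^l(2\tau)^{l-1}\mSigma_i\preceq\mI+(\theta+4\tau\theta^2)\mSigma_i.
\]
Apply \eqref{eq:lieb} to one row at a time. Since $\log\mP\preceq\mP-\mI$ for positive definite $\mP$, and the trace exponential is monotone, this gives $\E\tr\e^{\theta\mF}\le\tr\e^{4\tau\theta^2\mSigma}$.

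Take $\theta=\pm\epsilon/(16\tau)$ and put $u=4\tau\theta^2=\epsilon^2/(64\tau)\ge\log(4k/\delta)$. The eigenvalues of $\mSigma$ lie in $[0,1]$, so averaging over the two signs and using convexity,
\[
\E\tr(\cosh(\theta\mF)-\mI)\le\tr(\e^{u\mSigma}-\mI)\le k(\e^u-1).
\]
The trace on the left is nonnegative. When $\norm{\mF}>\epsilon/2$, it is at least $\cosh(2u)-1=2\sinh^2u\ge(\e^u-1)^2/2$. Markov's inequality now gives $\Prob(\norm{\mF}>\epsilon/2)\le2k/(\e^u-1)<\delta$. \qed

\begin{thebibliography}{99}

\bibitem{SDR} R.~S. Srinivasa, M.~A. Davenport and J.~Romberg. Localized sketching for matrix multiplication and ridge regression. arXiv:2003.09097, 2020.

\bibitem{KMR} F.~Krahmer, S.~Mendelson and H.~Rauhut. Suprema of chaos processes and the restricted isometry property. \emph{Comm. Pure Appl. Math.}, 67, 2014.

\bibitem{EYRW} A.~Eftekhari, H.~L. Yap, C.~J. Rozell and M.~B. Wakin. The restricted isometry property for random block diagonal matrices. \emph{Appl. Comput. Harmon. Anal.}, 38, 2015.

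\bibitem{CNW} M.~B. Cohen, J.~Nelson and D.~P. Woodruff. Optimal approximate matrix product in terms of stable rank. In \emph{ICALP}, 2016. arXiv:1507.02268.

\bibitem{PYRW} J.~Y. Park, H.~L. Yap, C.~J. Rozell and M.~B. Wakin. Concentration of measure for block diagonal matrices with applications to compressive signal processing. \emph{IEEE Trans. Signal Process.}, 59, 2011.

\bibitem{DKP} R.~V. Dwaraknath, S.~Kim and M.~Pilanci. FlashSketch: Sketch-kernel co-design for fast sparse sketching on GPUs. arXiv:2602.06071, 2026.

\bibitem{Z} N.~Zhivotovskiy. Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle. arXiv:2108.08198, 2021.

\bibitem{LR} M.~Lerasle and A.~Roche. Finite sample behavior of the maximum likelihood estimator in the Poisson model under Gaussian design. arXiv:2609.34757, 2026.

\bibitem{Dixon} J.~D. Dixon. Estimating extremal eigenvalues and condition numbers of matrices. \emph{SIAM J. Numer. Anal.}, 20, 1983.

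\bibitem{HMT} N.~Halko, P.-G. Martinsson and J.~A. Tropp. Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions. \emph{SIAM Review}, 53, 2011.

\bibitem{Barvinok} A.~Barvinok. Estimating $L^\infty$ norms by $L^{2k}$ norms for functions on orbits. \emph{Found. Comput. Math.}, 2, 2002.

\bibitem{KN} D.~M. Kane and J.~Nelson. Sparser Johnson--Lindenstrauss transforms. \emph{J. ACM}, 61, 2014.

\bibitem{Chatterjee} S.~Chatterjee. Stein's method for concentration inequalities. \emph{Probab. Theory Related Fields}, 138, 2007.

\bibitem{ACW} H.~Avron, K.~L. Clarkson and D.~P. Woodruff. Sharper bounds for regularized data fitting. In \emph{APPROX/RANDOM}, 2017.

\bibitem{Minsker} S.~Minsker. On some extensions of Bernstein's inequality for self-adjoint operators. \emph{Statist. Probab. Lett.}, 127, 2017. arXiv:1112.5448.

\bibitem{Tropp} J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12, 2012.

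\end{thebibliography}

\end{document}
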